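\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Learning with Derivative Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explanations of how a model should depend on its input can reduce the number of labels needed to learn it. We determine how large this reduction can be for two layer networks with bounded weights, when the width, the dimension and the distribution on the unit ball are arbitrary. Suppose that we have $n$ noiseless labels and $k$ input gradients with average error $\tau$. For activations such as tanh, sigmoid, softplus and GELU, we show that the optimal absolute prediction error is $\sqrt{(\tau+1/k)/n}+n^{-3/4}$, up to a factor $\log^2 n$. Thus $k$ exact gradients act like multiplying the number of labels by $k$, until $k$ reaches $\sqrt n$. After that point, even knowing the gradient on the entire support does not help. When explanations contain all derivatives up to order $s$, the exponent $3/4$ becomes $(2s+1)/(2s+2)$. Our lower bounds come from explicit networks and hold for every algorithm, and explanation-constrained ERM matches them. For ReLU, in contrast, an explanation of any order is worth no more than a label in the worst case.
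\end{abstract}

\section{Introduction}

A domain expert or a teacher model can often say how a prediction should react to small changes of the input. Training a model to agree with such gradient information is now common \citep{ross,czarnecki,srinivas}. But how many labels can it save?

Pukdee, Sam, Kolter, Balcan and Ravikumar \citep{pukdee} study this question by treating explanations as constraints on the hypothesis class. For linear models on a high dimensional sphere, a gradient constraint with tolerance $\tau$ reduces the Rademacher complexity to roughly $\tau/\sqrt n$, so accurate explanations lead to the fast rate $1/n$. For ReLU networks of width $m$, their bound is $O(\tau m/\sqrt n)$. It requires the constraint to hold almost everywhere and every activation region to have positive mass. They leave open what happens when gradients only agree on average (their Section 4.2), and whether the rate $n^{-1/2}$ can be improved when both labels and explanations are realizable (their Appendix G).

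In this paper, we answer both questions for regression with two layer networks, in the worst case over distributions on the unit ball. Labels alone give absolute error of order $n^{-1/2}$. For a family of analytic activations that includes the usual smooth ones, we show that $k$ explanations of order $s$ and average error $\tau$ change the optimal error to
\[
\sqrt{\frac{\tau+1/k}{n}}\;+\;n^{-\frac{2s+1}{2s+2}},
\]
up to logarithms (Theorem \ref{thm:main}). Gradients therefore reduce the label complexity from $\varepsilon^{-2}$ to $\varepsilon^{-4/3}$ and no further. Hessians reduce it to $\varepsilon^{-6/5}$, and no finite order reaches the fast rate.

Our first contribution is the example behind the second term (Theorem \ref{thm:flat}). We construct networks that store an arbitrary bit at each of $2n$ points, although all of their derivatives of orders $1,\dots,s$ vanish at these points. A second example accounts for the first term (Theorem \ref{thm:few}). Our other main contribution is a proof that these examples are the worst ones (Theorem \ref{thm:upper}). Here we use a random sketch of the input to convert derivative constraints into a reduction in the complexity of every neuron. Finally, we show that an assumption on the activation is necessary. The improved rate fails for ReLU, for its powers, and even for some real analytic activations (Theorem \ref{thm:other}).

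\section{Related Work}

\textbf{Explanation Constraints.} Ross et al.\ \citep{ross} introduced penalties on input gradients as a way to supervise explanations. The closest work to ours is \citep{pukdee}, whose framework we use and which builds on Balcan and Blum \citep{balcan}. It provides upper bounds through the Rademacher complexity of the constrained class. Milli et al.\ \citep{milli} reconstruct two layer ReLU networks from gradients at points that the learner chooses. Our learner only sees random points.

\textbf{Learning from Derivatives.} Matching derivatives is also known as Sobolev training or Jacobian matching \citep{czarnecki,srinivas}. Its statistical effect has been studied for sparse polynomial approximation \citep{adcock}, for kernel methods \citep{abdeen}, and for noisy smoothing spline models \citep{dai}. Fisher et al.\ \citep{fisher} use the replica method to describe it for random feature models with Gaussian inputs. For the networks considered here, the best guarantee that we know of that is free of width, dimension and distribution is the label-only bound $O(n^{-1/2})$ \citep{bartlett}. We are not aware of earlier lower bounds in this setting that allow the learner to see derivatives.

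\textbf{Learning Theory.} Our upper bound uses several known tools. These are the embedding of analytic neurons in a Hilbert space \citep{shalev}, the comparison of regularized covariances from the analysis of kernel ridge regression \citep{rudi}, and random sketches of weight vectors \citep{daniely}. The idea of approximating each neuron linearly and taking the convex hull of only the residuals appears in Makovoz \citep{makovoz}. The polynomial in our main example has the form of a Boolean sum from blending interpolation \citep{gordon}.

\section{Learning from Derivative Explanations}

Let $\cX$ be the Euclidean unit ball of $\R^d$. A \emph{network} is a finite sum $h(x)=\sum_j w_j\sigma(u_j^\top x)$ with $\|u_j\|\le1$, and its \emph{weight} is $\sum_j|w_j|$. Let $\cH$ be the class of networks of weight at most $1$. Other bounds on the weight follow by scaling.

\begin{definition}[Admissible activation]
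An activation $\sigma$ is admissible if it is given by a power series about $0$ with radius of convergence greater than $1$, and it is not a polynomial.
\end{definition}

For example, the radius is $\pi/2$ for tanh, $\pi$ for sigmoid, softplus and SiLU, and infinite for GELU.

\begin{definition}[Explanations of order $s$]
For $s\ge1$, let $g(h,x)=(\nabla h(x),\dots,\nabla^s h(x))$. For a tuple $T=(T_1,\dots,T_s)$ of symmetric tensors, let $\|T\|=\sum_l\|T_l\|_*$, where
\[
\|T_l\|_*=\min\Big\{\sum_j|c_j| \;:\; T_l=\sum_j c_ju_j^{\otimes l},\ \|u_j\|\le1\Big\}.
\]
An annotator is a measurable map $\bar g$ from $\cX$ to such tuples. Its explanation loss is $\phi(h,x)=\|g(h,x)-\bar g(x)\|$.
\end{definition}

We write $\phi(h,\cD)$ and $\phi(h,S_E)$ for the mean of this loss over a distribution $\cD$ and a sample $S_E$. When $s=1$ and $\bar g=\nabla h'$ for a teacher $h'$, we obtain $\phi(h,x)=\|\nabla h(x)-\nabla h'(x)\|_2$, the weaker loss proposed in \citep{pukdee}.

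\begin{definition}[Minimax error]
An instance with tolerance $\tau$ consists of a distribution $\cD$ on $\cX$, a target $h^*\in\cH$ and an annotator with $\phi(h^*,\cD)\le\tau$. The learner observes $(x,h^*(x))$ at $n$ points $S$ and $(x,\bar g(x))$ at $k$ points $S_E$, all drawn independently from $\cD$. With $\err_\cD(h)=\E_{x\sim\cD}|h(x)-h^*(x)|$, we define
\[
\fM_s(n,k,\tau)=\sup_d\ \inf_{\hat h}\ \sup_{\cD,h^*,\bar g}\ \E\,\err_\cD(\hat h).
\]
The infimum is over all learning rules, which may be randomized and need not output a network.
\end{definition}

Throughout, $c$ and $C$ are positive constants that depend only on $\sigma$ and $s$ and may change from line to line.

\begin{theorem}[Optimal rate]\label{thm:main}
Let $\sigma$ be admissible and $s\ge1$. For all $n\ge2$, $k\ge1$ and $\tau\in[0,1]$, we have
\[
c\,\Psi\le\fM_s(n,k,\tau)\le C\,\Psi\log^2n,
\qquad\text{where}\quad
\Psi=\sqrt{\frac{\tau+1/k}{n}}+n^{-\frac{2s+1}{2s+2}}.
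\]
\end{theorem}
\begin{proof}
Replacing $k$ by $\min(k,n)$ changes $\Psi$ by at most a factor $2$, so the upper bound follows from Theorem \ref{thm:upper}. The lower bound combines Theorems \ref{thm:flat} and \ref{thm:few}. If $k>n$ or $\tau<1/n$, the corresponding term is at most $1/n$ and is covered by Theorem \ref{thm:flat}.
\end{proof}

The number and the quality of explanations enter only through $\tau+1/k$, and their benefit saturates when this quantity reaches $n^{-s/(s+1)}$. For instance, up to logarithms, $\varepsilon^{-2/3}$ gradients of accuracy $\varepsilon^{2/3}$ are necessary and sufficient to reach error $\varepsilon$ with the optimal number $\varepsilon^{-4/3}$ of labels.

\medskip
\noindent\textbf{Constrained ERM Objective.} We use the EPAC-ERM objective of \citep{pukdee}, with the smallest threshold at which the labels can be fit:
\begin{equation}\label{eq:erm}
\min_{h\in\cH}\ \phi(h,S_E)\quad\text{s.t.}\quad h(x)=h^*(x)\ \text{ for all }x\in S.
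\end{equation}
This rule does not need to know $\tau$. A minimizer exists because the values and explanations of $\cH$ on the sample form the convex hull of a compact set in finite dimension.

\subsection{Generalization Bound}

\begin{theorem}[Generalization bound for constrained ERM]\label{thm:upper}
Let $\sigma$ be admissible, $n\ge2$, $1\le k\le n$ and $\tau\in[0,1]$. For every instance with tolerance $\tau$, any solution $\hat h$ of \eqref{eq:erm} satisfies $\E\,\err_\cD(\hat h)\le C\,\Psi\log^2n$.
\end{theorem}
\begin{proof}
(Sketch) Suppose that $f=\hat h-h^*$ has vanishing derivatives of orders $1,\dots,s$ on the support of $\cD$. A random sketch of dimension $r$ moves a typical preactivation by about $\eta=r^{-1/2}$. The Taylor terms of orders $1,\dots,s$ in this perturbation cancel when we sum over neurons. So $f$ is a network on $\R^r$ plus a combination of Taylor remainders.
\begin{enumerate}
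\item Each remainder is $O(\eta^s)$-Lipschitz in the preactivations, so the remainders have complexity about $r^{-s/2}/\sqrt n$.
\item Since $f$ vanishes on $S$, we may subtract from every neuron its kernel regression on half of $S$. A sketched neuron then has size about $n^{-1/2}$ and only $r$ parameters, which gives complexity about $\sqrt r/n$.
\end{enumerate}
These terms balance at $r=n^{1/(s+1)}$. To handle finite $k$ and positive $\tau$, we use a second kernel regression to carry Taylor coefficients from $S_E$ to the other points. The full proof is in Appendix \ref{app:upper}.
\end{proof}

\section{Lower Bounds for Particular Activations}

Each lower bound below uses one fixed distribution. It therefore also applies to learners with unlimited unlabeled data, such as the variational method of \citep{pukdee}.

\subsection{Admissible Activations with Exact Explanations}

\begin{theorem}[Networks with vanishing explanations]\label{thm:flat}
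Let $\sigma$ be admissible. For every integer $r\ge1$, there are $r^{s+1}$ unit vectors $x_{\mathbf a}$ in dimension $(s+1)r+1$ and a number $\gamma\ge c\,r^{-s-1/2}$ with the following property. For every choice of bits $W_{\mathbf a}\in\{0,1\}$, some $h_W\in\cH$ satisfies
\[
h_W(x_{\mathbf a})=\gamma W_{\mathbf a}\quad\text{and}\quad g(h_W,x_{\mathbf a})=0\qquad\text{for all }\mathbf a.
\]
Consequently, $\fM_s(n,k,0)\ge c\,n^{-(2s+1)/(2s+2)}$ for every $k$.
\end{theorem}
\begin{proof}
(Sketch) We describe the case $s=1$, with inputs $(y,z)=(\mathbf e_a,\mathbf e_b)\in\R^r\times\R^r$. The bilinear form $\sum_{a,b}W_{ab}y_az_b$ stores $r^2$ bits with weight $O(r^{3/2})$, because one linear form of norm $\sqrt r$ holds a whole row of $W$. However, its gradient reveals a row and a column. Replacing $y_az_b$ by $\chi(y_a)\chi(z_b)$, where $\chi(t)=3t^2-2t^3$, removes the gradient but leaves no linear factor to hold a row. Instead, we use
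\[
p(y_a,z_b)=y_a\chi(z_b)+\chi(y_a)z_b-y_az_b .
\]
This polynomial has zero gradient on $\{0,1\}^2$, and each of its terms is linear in one variable. We can thus group each term by rows or by columns, and the weight remains $O(r^{3/2})$. Taking $r^2\approx2n$ gives $n^{-3/4}$. Appendix \ref{app:lower} treats all $s$, and converts the polynomial into a network with exactly the same values and derivatives at the data.
\end{proof}

We can contrast this with the bounds of \citep{pukdee}, which become arbitrarily strong for ReLU networks as $\tau\to0$ under their assumption on the support. For admissible activations and arbitrary distributions, an error polynomially larger than $1/n$ remains at $\tau=0$.

\subsection{Admissible Activations with Few or Imperfect Explanations}

\begin{theorem}[Dependence on the explanations]\label{thm:few}
Let $\sigma$ be admissible. If $1\le k\le n$, then $\fM_s(n,k,0)\ge c/\sqrt{nk}$. If $1/n\le\tau\le1$, then $\fM_s(n,k,\tau)\ge c\sqrt{\tau/n}$ for every $k$.
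\end{theorem}

The example divides the data into $M$ clusters, each with its own linear function of slope about $1/M$ (Appendix \ref{app:lower}). An explanation only describes its own cluster, and if $M\ge1/\tau$ the annotator may simply report zero. In particular, the linear dependence on $\tau$ in \citep{pukdee} becomes $\sqrt\tau$ in our setting.

\subsection{ReLU and Other Activations}

For activations that are not smooth, we restrict to instances in which $h^*$ is smooth near the support of $\cD$, so that explanations are well defined.

\begin{theorem}[Activations without the improved rate]\label{thm:other}
For all $s,n,k\ge1$, with $\nu=n+k$, we have:
\begin{enumerate}
\item If $\sigma(t)=\max(0,t)$, then $\fM_s(n,k,0)\ge\frac1{32}\nu^{-1/2}$.
\item If $\sigma(t)=\max(0,t)^m$ for an integer $m\ge2$, then $\fM_s(n,k,0)\ge c\,\nu^{-1/2}(\log\nu)^{-C}$.
\item If $\sigma(t)=1/(1+R^2t^2)$ with $R\ge1$, then $\fM_s(n,k,0)\ge c\,\nu^{-1/2-10/R}$.
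\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:other}. The first bound is of the same order as the error obtained from $n+k$ labels. The third activation is real analytic for every $R$ and admissible for $R<1$, but it violates the upper bound of Theorem \ref{thm:main} when $R>40$ and $k=n$. Real analyticity therefore cannot replace our condition on the radius of convergence.

\section{Discussion}

We have determined the worst-case value of derivative explanations for two layer networks with admissible activations, up to a factor $\log^2n$. Our results concern noiseless labels and absolute error. For squared error, the example of Theorem \ref{thm:flat} with $r=2$ and one point of mass $1/(2n)$ forces error $c/n$, which labels alone achieve up to logarithms \citep{srebro}. The gain from explanations is thus a gain on typical inputs. Our hard distributions have finite support, and particular distributions may allow faster rates. It remains open whether the logarithms are needed, whether an efficient algorithm attains the optimal rate, and how the exponent behaves when the radius of convergence is at most $1$.

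\appendix

\section{Standard Tools}\label{app:tools}

For a finite index set $I$, we write $\ip{v}{v'}_I=\frac1{|I|}\sum_{i\in I}v_iv_i'$ and $\|v\|_I^2=\ip vv_I$. Below, $\xi$ is a standard Gaussian vector and $\mathcal N$ denotes a covering number. We use four known results.

\medskip
\noindent\textbf{Random projection} (\citep[Example 2.11]{wainwright} and polarization). Let $G\in\R^{r\times d}$ have independent $N(0,1/r)$ entries. For $\|u\|,\|x\|\le1$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:jl}
\Pr\big(|\ip{Gu}{Gx}-\ip ux|>\eta\big)\le4e^{-r\eta^2/8}.
\end{equation}

\noindent\textbf{Matrix Chernoff bound} \citep[Theorem 2.2]{tropp}. Consider a finite family of positive semidefinite matrices of dimension at most $N$ and norm at most $b$, whose average is the identity. The average of $m$ of them, drawn without replacement, has smallest eigenvalue at least $1/2$ except with probability $Ne^{-m/(8b)}$.

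\medskip
\noindent\textbf{Dual Sudakov inequality} \citep[Section 3.3]{ledoux}. For a seminorm $\Delta$ on a Euclidean space with unit ball $B_2$, we have $\log\mathcal N(B_2,\Delta,\varepsilon)\le C(\E\Delta(\xi))^2/\varepsilon^2$.

\medskip
\noindent\textbf{Dudley's inequality} \citep[Theorem 5.22]{wainwright}. If $\|v\|_I\le\theta$ for all $v\in\mathcal V\subset\R^I$, then for $0<\varepsilon_0\le\theta$,
\[
\E\sup_{v\in\mathcal V}\ip\xi v_I\le C\varepsilon_0+\frac C{\sqrt{|I|}}\int_{\varepsilon_0}^{2\theta}\sqrt{\log\mathcal N(\mathcal V,\|\cdot\|_I,\varepsilon)}\,d\varepsilon .
\]

We also record the properties of kernel ridge regression that we need. Let $(\Phi_i)_{i\in Z}$ be finitely many vectors in the unit ball of a Hilbert space. For $I\subseteq Z$ and $\mu>0$, let $\Sigma_I=\frac1{|I|}\sum_{i\in I}\Phi_i\Phi_i^\top$, and define $K_i\in\R^Z$ and $P_I:\R^Z\to\R^Z$ by
\[
(K_i)_j=\ip{\Phi_i}{(\Sigma_I+\mu)^{-1}\Phi_j},\qquad P_Iv=\frac1{|I|}\sum_{i\in I}v_iK_i .
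\]

\begin{lemma}[Ridge regression]\label{lem:ridge}
If the $\Phi_i$ are i.i.d.\ and $I$ is fixed, then $\Sigma_Z\preceq2(\Sigma_I+\mu)$ except with probability $|Z|e^{-|I|\mu/16}$. Whenever this inequality holds,
\[
\|P_Iv\|_Z\le\sqrt2\,\|v\|_I,\qquad
\|(\mathrm{Id}-P_I)\ip\alpha\Phi\|_Z\le\sqrt{2\mu}\,\|\alpha\|,\qquad
\|K_i\|_Z\le\sqrt{2/\mu},
\]
for all $v$, $\alpha$ and $i$, where $\ip\alpha\Phi=(\ip\alpha{\Phi_j})_{j\in Z}$.
\end{lemma}
\begin{proof}
The first claim is trivial for $\mu>1$. For $\mu\le1$, condition on the unordered collection of vectors, so that those indexed by $I$ are drawn from it without replacement. On their span, the matrices $(\Sigma_Z+\mu)^{-1/2}(\Phi_i\Phi_i^\top+\mu)(\Sigma_Z+\mu)^{-1/2}$, $i\in Z$, average to the identity and have norm at most $2/\mu$. The matrix Chernoff bound gives the claim.

Now let $M=\Sigma_I+\mu$, so that $\|\ip\beta\Phi\|_Z^2\le2\ip\beta{M\beta}$ for every $\beta$. We have $P_Iv=\ip\beta\Phi$ with $M\beta=\frac1{|I|}\sum_{i\in I}v_i\Phi_i$. Then $\ip\beta{M\beta}\le\|v\|_I\ip\beta{\Sigma_I\beta}^{1/2}$, which implies $\ip\beta{M\beta}\le\|v\|_I^2$. The other two bounds follow by taking $\beta=\mu M^{-1}\alpha$ and $\beta=M^{-1}\Phi_i$.
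\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Functions in $\cH$ are uniformly bounded, so we may assume that $n$ exceeds a constant depending on $\sigma$ and $s$. Index the labeled points by $A\cup B$, with $|A|=\lfloor n/2\rfloor$ and $|B|=\lceil n/2\rceil$, and the points of $S_E$ by $E$. Let $Z$ be the disjoint union of $A$, $B$ and $E$. We identify a function with its vector of values at $(x_i)_{i\in Z}$. Products of such vectors are pointwise, and $\|\cdot\|_\infty$ is the maximum over $Z$. Since $|Z|\le2n$, we have $\|v\|_A,\|v\|_B\le\sqrt6\|v\|_Z$.

Let $\hat\tau=\phi(h^*,S_E)$, so that $\E\hat\tau\le\tau$, and let
\[
\cF=\Big\{f\in\cH\;:\;f(x_i)=0\text{ for }i\in A,\quad\frac1k\sum_{i\in E}\|g(f,x_i)\|\le\hat\tau\Big\}.
\]
As $h^*$ is feasible in \eqref{eq:erm}, the function $(\hat h-h^*)/2$ belongs to $\cF$. It also vanishes on the points in $B$, which are independent of $\cF$. Symmetrization over these points, contraction, and the comparison of Rademacher with Gaussian averages \citep[Chapter 4]{ledoux} give
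\begin{equation}\label{eq:sym}
\E\,\err_\cD(\hat h)\le2\,\E\sup_{f\in\cF}\Big(\E_\cD|f|-\frac1{|B|}\sum_{i\in B}|f(x_i)|\Big)\le C\,\E\sup_{f\in\cF}\ip\xi f_B .
\end{equation}

\subsection{Sketching the Inputs}

Let $L=\log n$. For a large absolute constant $C_0$, set
\[
\lambda_0=\frac{C_0L}n,\qquad\lambda=\tau+\frac{C_0L}k,\qquad\eta=\lambda_0^{1/(2s+2)},\qquad r=\lceil C_0L/\eta^2\rceil .
\]
Fix $\kappa\in(1,2)$ such that $\kappa^3$ is smaller than the radius of convergence of $\sigma$. We may assume $1+\eta\le\kappa$. Draw $G$ as in \eqref{eq:jl}, independently of the sample and of $\xi$. Define
\[
\Phi(x)=\sqrt{1-\kappa^{-2}}\,\big(\kappa^{-2p}(Gx)^{\otimes p}\big)_{p\ge0}\quad\text{if }\|Gx\|\le\kappa,
\]
and $\Phi(x)=0$ otherwise, so that $\|\Phi(x)\|\le1$. For $0\le l\le s$, write $\sigma^{(l)}(t)=\sum_p\sigma_{l,p}t^p$. If $\|v\|,\|Gx\|\le\kappa$, then
\begin{equation}\label{eq:embed}
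\sigma^{(l)}(\ip v{Gx})=\ip{\alpha_l(v)}{\Phi(x)},\qquad
\alpha_l(v)=(1-\kappa^{-2})^{-1/2}\big(\sigma_{l,p}\kappa^{2p}v^{\otimes p}\big)_{p\ge0}.
\end{equation}
Since $\sum_p(p+1)|\sigma_{l,p}|\kappa^{3p}<\infty$, the map $\alpha_l$ is bounded by $C$ and $C$-Lipschitz on $\{\|v\|\le\kappa\}$.

With $\Phi_i=\Phi(x_i)$, let $P_A$ be the ridge operator on $A$ with parameter $\lambda_0$. Let $P_E$ be the ridge operator on $E$ with parameter $\lambda$, and let $K_i$, $i\in E$, be its kernel vectors. Let $\Omega$ be the event that
\[
\max_{i\in Z}\|Gx_i\|\le\kappa,\qquad\Sigma_Z\preceq2(\Sigma_A+\lambda_0),\qquad\Sigma_Z\preceq2(\Sigma_E+\lambda).
\]
By \eqref{eq:jl} and Lemma \ref{lem:ridge}, applied conditionally on $G$, we have $\Pr(\Omega^c)\le n^{-8}$ when $C_0$ is large. We write $Q=\mathrm{Id}-P_A$. Then $Qf=f$ for all $f\in\cF$, and on $\Omega$ we have $\|Qv\|_Z\le C\|v\|_Z$ for all $v$.

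For $\|u\|\le1$, define the true and sketched preactivations and their difference by
\[
a_u(x)=\ip ux,\qquad b_u(x)=\ip{Gu}{Gx},\qquad\delta_u(x)=a_u(x)-b_u(x)=\ip u{\zeta(x)},
\]
where $\zeta(x)=x-G^\top Gx$. The directions that are sketched accurately form the set
\[
U=\{u:\|u\|\le1,\ \|Gu\|\le\kappa,\ \|\delta_u\|_\infty\le\eta\}.
\]
For every fixed sample and every fixed $u$ in the unit ball, \eqref{eq:jl} and a union bound give
\begin{equation}\label{eq:good}
\Pr\nolimits_G(u\notin U)\le n^{-8}.
\end{equation}

Let $\Delta(u)=\|a_u\|_\infty+\|b_u\|_\infty+\eta\|Gu\|$. We call a map $V:U\to\R^Z$ \emph{$\theta$-regular} if
\[
\|V(u)\|_Z\le\theta\quad\text{and}\quad\|V(u)-V(u')\|_Z\le\theta\,\Delta(u-u')\qquad\text{for all }u,u'\in U.
\]

\begin{lemma}\label{lem:chain}
Fix the sample and $G$ such that $\Omega$ holds. If $V_1,\dots,V_J$ are $\theta$-regular and $J\le sn$, then
\[
\E_\xi\max_j\sup_{u\in U}|\ip\xi{V_j(u)}_B|\le C\theta L^{3/2}/\sqrt n .
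\]
\end{lemma}
\begin{proof}
On $\R^d\times\R^r$, consider the seminorm $(u,v)\mapsto\max_i|\ip u{x_i}|+\max_i|\ip v{Gx_i}|+\eta\|v\|$. Its Gaussian mean is at most $C\sqrt L+\eta\sqrt r\le C\sqrt L$, and it equals $\Delta(u)$ at $(u,Gu)$. For $u\in U$, the vector $(u,Gu)$ has Euclidean norm at most $3$. The dual Sudakov inequality gives $\log\mathcal N(U,\Delta,\varepsilon)\le CL/\varepsilon^2$.

In the norm $\|\cdot\|_B$, the set $\{\pm V_j(u)\}$ thus has radius at most $3\theta$. For $\varepsilon\le6$, its log covering number at scale $\theta\varepsilon$ is at most $\log(2J)+CL/\varepsilon^2\le CL/\varepsilon^2$. We conclude by Dudley's inequality with $\varepsilon_0=\theta/n$.
\end{proof}

\subsection{Subtracting the Explained Part of a Neuron}

For an array of symmetric tensors $T=(T_{i,m})_{i\in E,\,1\le m\le s}$, where $T_{i,m}$ has order $m$, define
\[
(\Lambda T)(x)=\frac1k\sum_{i\in E}K_i(x)\sum_{l=1}^s\sum_{t=0}^{s-l}\frac{(-1)^t}{l!\,t!}\,\big\langle T_{i,l+t},\ \zeta(x)^{\otimes l}\otimes\zeta(x_i)^{\otimes t}\big\rangle .
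\]
The map $\Lambda$ is linear. For a network $f$, let $g_E(f)$ be the array $(\nabla^mf(x_i))_{i,m}$. For the neuron $h_u(x)=\sigma(u^\top x)$, we have $\nabla^mh_u=\sigma^{(m)}(a_u)u^{\otimes m}$, and therefore
\begin{equation}\label{eq:lambda}
\Lambda g_E(h_u)=\sum_{l=1}^s\frac{\delta_u^l}{l!}\,P_E\Big[\sum_{t=0}^{s-l}\frac{\sigma^{(l+t)}(a_u)}{t!}(-\delta_u)^t\Big].
\end{equation}
Let $T^{i,m,u}$ be the array with $u^{\otimes m}$ in position $(i,m)$ and zeros elsewhere. For $\|u\|\le1$, define
\begin{align}
V(u)&=Q\big(h_u-\Lambda g_E(h_u)\big),\nonumber\\
V_{i,m}(u)&=k\,Q\Lambda T^{i,m,u}=Q\Big[K_i\sum_{l=1}^m\frac{\delta_u^l\,(-\delta_u(x_i))^{m-l}}{l!\,(m-l)!}\Big].\label{eq:atoms}
\end{align}

\begin{lemma}\label{lem:regular}
On $\Omega$, the map $V$ is $C(\sqrt\lambda+\eta^s)$-regular, and each $V_{i,m}$ is $C\lambda^{-1/2}$-regular.
\end{lemma}
\begin{proof}
Consider the Taylor remainders
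\begin{align*}
\rho_0(a,b)&=\sigma(a)-\sum_{l=0}^s\frac{\sigma^{(l)}(b)}{l!}(a-b)^l,\\
\rho_l(a,b)&=\sigma^{(l)}(b)-\sum_{t=0}^{s-l}\frac{\sigma^{(l+t)}(a)}{t!}(b-a)^t,\qquad1\le l\le s.
\end{align*}
By the integral form of the remainder, each $\rho_l$, $0\le l\le s$, is $(a-b)^{s+1-l}$ times a smooth function on $[-\kappa,\kappa]^2$. On the convex set $\{|a|\le1,\ |a-b|\le\eta\}$, it is therefore bounded by $C\eta^{s+1-l}$ and $C\eta^{s-l}$-Lipschitz. For $u\in U$, equation \eqref{eq:lambda} gives
\begin{equation}\label{eq:split}
h_u-\Lambda g_E(h_u)=\sigma(b_u)+\rho_0(a_u,b_u)+\sum_{l=1}^s\frac{\delta_u^l}{l!}\,H_l(u),
\end{equation}
where $H_l(u)=(\mathrm{Id}-P_E)\sigma^{(l)}(b_u)+P_E\,\rho_l(a_u,b_u)$. We consider the three terms separately.

\textbf{Term 1.} By \eqref{eq:embed} and Lemma \ref{lem:ridge}, we have $\|Q\sigma(b_u)\|_Z\le C\sqrt{\lambda_0}$ and
\[
\|Q\sigma(b_u)-Q\sigma(b_{u'})\|_Z\le C\sqrt{\lambda_0}\,\|Gu-Gu'\|\le C\sqrt{\lambda_0}\,\eta^{-1}\Delta(u-u').
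\]
Since $\sqrt{\lambda_0}=\eta^{s+1}$, the map $u\mapsto Q\sigma(b_u)$ is $C\eta^s$-regular.

\textbf{Term 2.} The map $u\mapsto\rho_0(a_u,b_u)$ is $C\eta^s$-regular by the bounds on $\rho_0$.

\textbf{Term 3.} By \eqref{eq:embed}, Lemma \ref{lem:ridge} and the inequality $\|\cdot\|_E\le\|\cdot\|_\infty$,
\[
\|H_l(u)\|_Z\le C(\sqrt\lambda+\eta^{s+1-l}),\qquad
\|H_l(u)-H_l(u')\|_Z\le C(\sqrt\lambda\,\eta^{-1}+\eta^{s-l})\,\Delta(u-u').
\]
We also have $\|\delta_u^l\|_\infty\le\eta^l$ and $\|\delta_u^l-\delta_{u'}^l\|_\infty\le l\eta^{l-1}\Delta(u-u')$. Hence $u\mapsto\delta_u^lH_l(u)$ is $C(\sqrt\lambda\,\eta^{l-1}+\eta^s)$-regular.

As $l\ge1$ and $Q$ is bounded, applying $Q$ to \eqref{eq:split} proves the claim for $V$. For $V_{i,m}$, the sum in \eqref{eq:atoms} is bounded by $C$ and is $C$-Lipschitz from $(U,\Delta)$ to $\|\cdot\|_\infty$, while $\|K_i\|_Z\le\sqrt{2/\lambda}$.
\end{proof}

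\subsection{Averaging over the Sketch}

Fix the sample, $\xi$ and $f\in\cF$. By the definitions of $\cH$ and $\|\cdot\|_*$, we can write
\[
f=\sum_jw_jh_{u_j},\qquad g_E(f)=k\sum_jc_jT^{i_j,m_j,u_j'},\qquad\sum_j|w_j|\le1,\quad\sum_j|c_j|\le\hat\tau .
\]
These representations do not depend on $G$. For every $G$, linearity gives
\begin{equation}\label{eq:decomp}
f=Qf=Q\big(f-\Lambda g_E(f)\big)+Q\Lambda g_E(f)=\sum_jw_jV(u_j)+\sum_jc_jV_{i_j,m_j}(u_j').
\end{equation}

We first bound the terms whose direction lies outside $U$. On $\Omega$, every $u$ in the unit ball has $\|\delta_u\|_\infty\le1+\kappa\|Gu\|$. By \eqref{eq:lambda}, \eqref{eq:atoms} and $\lambda\ge1/n$, both $\|V(u)\|_Z$ and $\|V_{i,m}(u)\|_Z$ are then at most $C\sqrt n(1+\|Gu\|)^s$. We have $\E_G(1+\|Gu\|)^{2s}\le C$, so Cauchy--Schwarz and \eqref{eq:good} give
\[
\E_G\big[1_\Omega1\{u\notin U\}\,\|V(u)\|_Z\big]\le Cn^{-3},
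\]
and the same holds for $V_{i,m}$.

Now let $X=1_\Omega\sup_{u\in U}|\ip\xi{V(u)}_B|$ and $Y=1_\Omega\max_{i,m}\sup_{u\in U}|\ip\xi{V_{i,m}(u)}_B|$. We use \eqref{eq:decomp} on $\Omega$ and $\|f\|_\infty\le C$ on $\Omega^c$, and average over $G$ to obtain
\[
\ip\xi f_B\le\E_GX+\hat\tau\,\E_GY+C\|\xi\|_B\big(\Pr\nolimits_G(\Omega^c)+(1+\hat\tau)n^{-3}\big).
\]
The right side does not depend on $f$. We take the supremum over $\cF$, then the expectation over $\xi$ using Lemmas \ref{lem:chain} and \ref{lem:regular}, and then the expectation over the sample. This yields
\[
\E\sup_{f\in\cF}\ip\xi f_B\le\frac{CL^{3/2}}{\sqrt n}\Big(\sqrt\lambda+\eta^s+\frac\tau{\sqrt\lambda}\Big)+Cn^{-3}.
\]
Finally, $\tau/\sqrt\lambda\le\sqrt\lambda\le C\sqrt{L(\tau+1/k)}$ and $\eta^s\le C\sqrt L\,n^{-s/(2s+2)}$. Together with \eqref{eq:sym}, this proves the theorem. \qed

\section{Lower Bounds for Admissible Activations}\label{app:lower}

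Observations are noiseless, so even a tiny approximation error could reveal the target. We therefore begin by converting polynomials into networks exactly on the data.

\subsection{From Polynomials to Networks}

\begin{lemma}[Hermite interpolation by neurons]\label{lem:hermite}
Let $\sigma$ be admissible. Fix a polynomial $\psi$, an integer $N$, a compact interval $J\subset(0,\infty)$ and $\beta>0$ with $\beta J\subseteq(0,1]$. There is a constant $\Gamma$ such that for all $z_1,\dots,z_N\in J$, some function $z\mapsto\sum_{j=1}^Nc_j\sigma(\beta_jz)$ with $0<\beta_j\le\beta$ and $\sum_j|c_j|\le\Gamma$ agrees with $\psi$ at these nodes, counted with multiplicity.
\end{lemma}
\begin{proof}
For $\mathbf z\in J^N$, let $D_{\mathbf z}(f)=(f[z_1],f[z_1,z_2],\dots,f[z_1,\dots,z_N])$ be the vector of divided differences. For smooth $f$ it is continuous in $\mathbf z$, and it is zero exactly when $f$ vanishes at the nodes with multiplicity.

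We claim that the vectors $D_{\mathbf z}(\sigma(b\,\cdot))$, $0<b\le\beta$, span $\R^N$. Otherwise, a nonzero functional $\mathcal Lf=\sum_{i,j}c_{ij}f^{(j)}(\theta_i)$, with distinct $\theta_i\in J$, annihilates all $\sigma(b\,\cdot)$. Expanding in powers of $b$ shows that $\mathcal L(z^p)=0$ whenever the $p$-th Taylor coefficient of $\sigma$ is nonzero. This happens for infinitely many $p$. However, $\mathcal L(z^p)=\sum_i\pi_i(p)\theta_i^p$, where the polynomials $\pi_i(p)=\sum_jc_{ij}\theta_i^{-j}p(p-1)\cdots(p-j+1)$ are not all zero. For large $p$, the term with the largest $\theta_i$ among those with $\pi_i\ne0$ dominates the sum, which is a contradiction.

So for each $\mathbf z$, some $N$ values of $b$ give a basis of $\R^N$. By continuity, they also give a basis on a neighborhood of $\mathbf z$, on which the coordinates of $D_{\mathbf z}(\psi)$ are bounded. Compactness of $J^N$ completes the proof.
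\end{proof}

Fix $q\le s+1$ and positive integers $r_1,\dots,r_q$. We use a space with coordinates $t_0$ and $t_{l,a}$, for $l\in[q]$ and $a\in[r_l]$, where $t=\sqrt{q+1}\,x$. The \emph{grid} consists of the unit vectors
\[
x_{\mathbf a}=\frac{\mathbf e_0+\mathbf e_{1,a_1}+\dots+\mathbf e_{q,a_q}}{\sqrt{q+1}},\qquad\mathbf a\in[r_1]\times\dots\times[r_q].
\]
Let $D=(s+1)(2s+1)$. A \emph{block} is a product $\ell_1\cdots\ell_m$ with $1\le m\le D$, in which $\ell_1=r_l^{-1/2}\sum_{a\in I}t_{l,a}$ for some $l$ and $I\subseteq[r_l]$, and each of $\ell_2,\dots,\ell_m$ is one of the coordinates $t_{l',a}$. Repetitions are allowed.

\begin{lemma}\label{lem:block}
For every block, there is a network of weight at most $C$ with the same value and the same derivatives up to order $s$ at every grid point. The constant does not depend on $r_1,\dots,r_q$.
\end{lemma}
\begin{proof}
The polarization identity gives, for all $t$,
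\[
\ell_1\cdots\ell_m=\frac1{m!}\sum_{I\subseteq[m]}(-1)^{m-|I|}\,\ell_I^m,\qquad\ell_I=t_0+\sum_{i\in I}\ell_i .
\]
As a linear form in $x$, each $\ell_I$ has norm at most $(D+1)\sqrt{q+1}$. On the grid, it takes values in $\{1,\dots,D\}+\{0,r_l^{-1/2}\}$, a set of at most $2D$ points of $[1,D+1]$. Apply Lemma \ref{lem:hermite} to $\psi(z)=z^m$ with $\beta^{-1}=(D+1)\sqrt{q+1}$, repeating each of these points $s+1$ times. We then replace $\ell_I^m$ by $\sum_jc_j\sigma(\beta_j\ell_I)$. By the chain rule, this preserves values and derivatives up to order $s$ on the grid.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flat}}

Let $q=s+1$ and $r_1=\dots=r_q=r$. Let $\chi$ be the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(z)$ proportional to $z^s(1-z)^s$. Define
\[
p(z_1,\dots,z_q)=\prod_{l=1}^q\chi(z_l)-\prod_{l=1}^q\big(\chi(z_l)-z_l\big)
=\sum_{\emptyset\ne I\subseteq[q]}(-1)^{|I|+1}\prod_{l\in I}z_l\prod_{l\notin I}\chi(z_l).
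\]
This polynomial has degree at most $D$ and has two properties.
\begin{enumerate}
\item On $\{0,1\}^q$, it equals $z_1\cdots z_q$ and its derivatives of orders $1,\dots,s$ vanish. Indeed, this holds for the first product, and the second product has $s+1$ factors that all vanish there.
\item Each of its monomials has degree exactly one in some variable, by the expansion on the right.
\end{enumerate}
For $W\in\{0,1\}^{[r]^q}$, let
\[
F_W=\sum_{\mathbf a\in[r]^q}W_{\mathbf a}\,p(t_{1,a_1},\dots,t_{q,a_q}).
\]
By the first property, $F_W(x_{\mathbf a})=W_{\mathbf a}$ and $g(F_W,x_{\mathbf a})=0$ on the grid. Now consider a monomial of $p$ that has degree one in $z_l$. If we fix all indices other than $a_l$ and sum its contribution over $a_l$, we obtain a block multiplied by $\sqrt r$ and by the coefficient of the monomial. Hence $F_W$ is a combination of at most $Cr^s$ blocks, with coefficients of size at most $C\sqrt r$. Lemma \ref{lem:block} converts it into a network of weight at most $Cr^{s+1/2}$. Multiplying by $\gamma=(Cr^{s+1/2})^{-1}$ gives $h_W$.

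For the lower bound, let $r=\lceil(2n)^{1/(s+1)}\rceil$, let $\cD$ be uniform on the grid, and let $\bar g=0$. Draw $W$ uniformly and set $h^*=h_W$, which has $\phi(h^*,\cD)=0$. With probability at least $1/2$, a test point does not appear in $S$. Its label is then uniform on $\{0,\gamma\}$ given all observations, so any prediction has expected error at least $\gamma/2$. Thus $\fM_s(n,k,0)\ge\gamma/4\ge c\,n^{-(2s+1)/(2s+2)}$. \qed

\subsection{Proof of Theorem \ref{thm:few}}

For an integer $1\le M\le4n$, let $q=2$, $r_1=M$ and $r_2=r=\lceil4n/M\rceil\le8n/M$. Let $\cD$ be uniform on the grid, and let $W$ be uniform on $\{0,1\}^{M\times r}$. Consider the blocks
\[
F_a=t_{1,a}^{s+1}\cdot r^{-1/2}\sum_{b=1}^rW_{ab}\,t_{2,b},\qquad a\in[M].
\]
For a small constant $c_0$, Lemma \ref{lem:block} gives $h_W\in\cH$ that agrees with $\frac{c_0}M\sum_aF_a$ up to order $s$ on the grid. Its value at $x_{(a,b)}$ is $\gamma W_{ab}$, where
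\[
\gamma=\frac{c_0}{M\sqrt r}\ge\frac{c_0}{\sqrt{8nM}} .
\]
At this point, every $F_{a'}$ with $a'\ne a$ vanishes together with its derivatives up to order $s$. So $g(h_W,x_{(a,b)})=\frac{c_0}Mg(F_a,x_{(a,b)})$ depends only on row $a$ of $W$. Moreover, $g(F_a,x_{(a,b)})$ is the explanation of a network of weight $C$, and so has norm at most $C$. After decreasing $c_0$, we have $\|g(h_W,x)\|\le1/M$ on the grid.

\textbf{Few explanations.} Take $M=4k$ and $\bar g=g(h_W,\cdot)$. With probability at least $1-k/M-n/(Mr)\ge1/2$, a test point $x_{(a,b)}$ is not in $S$ and no point of $S_E$ lies in row $a$. The bit $W_{ab}$ is then independent of the observations, so the expected error is at least $\gamma/4\ge c/\sqrt{nk}$.

\textbf{Imperfect explanations.} Take $M=\lceil1/\tau\rceil\le\min(n,2/\tau)$ and $\bar g=0$. Then $\phi(h_W,\cD)\le1/M\le\tau$, and the explanations do not depend on $W$. The same argument gives expected error at least $\gamma/4\ge c\sqrt{\tau/n}$. \qed

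\section{Proof of Theorem \ref{thm:other}}\label{app:other}

In all three cases, the annotator reports the exact explanation of the target.

\subsection{ReLU}

Let $N=2\nu$ and $\varepsilon=N^{-1/2}$. Let $\cD$ be uniform on the points $(\mathbf e_0+\mathbf e_i)/\sqrt2$, $i\in[N]$. Let $v=\sum_{i=1}^Nv_i\mathbf e_i$, with independent uniform $v_i\in\{\pm\varepsilon\}$, and define
\[
h_v(x)=\tfrac14\big[\sigma(v^\top x+\varepsilon x_0/2)-\sigma(v^\top x-\varepsilon x_0/2)\big].
\]
Both weight vectors have norm at most $2$, so $h_v\in\cH$ by homogeneity. Near the $i$-th point, $h_v$ equals $\varepsilon x_0/4$ if $v_i>0$ and equals $0$ otherwise. A label or explanation there depends only on $v_i$. A test point lies outside $S\cup S_E$ with probability at least $1/2$, and its label is then uniform on $\{0,\varepsilon/(4\sqrt2)\}$ given the observations. The expected error is at least $\varepsilon/(16\sqrt2)=\frac1{32}\nu^{-1/2}$.

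\subsection{The Remaining Activations}

Let $d$ be the smallest positive integer such that $N=2^d\ge2\nu s(d+1)^s$. Then $d\le C\log\nu$ and $N\le C\nu\log^s\nu$. Let $\cD$ be uniform on the points $x_v=(1,v/\sqrt d)/\sqrt2\in\R^{d+1}$, for $v\in\{0,1\}^d$. Suppose that we can find $c_i$ and $b_i$ such that
\begin{equation}\label{eq:parity}
\sum_ic_i\,\sigma\Big(\frac{j-b_i}{2d}\Big)=(-1)^j\quad\text{for }j=0,\dots,d,\qquad|b_i|\le d,\qquad\sum_i|c_i|\le\Gamma,
\end{equation}
with $\sigma$ smooth near all these arguments. We claim that $\fM_s(n,k,0)\ge c/(\Gamma\sqrt N)$.

For $I\subseteq[d]$ and $|b|\le d$, we have $(\sum_{i\in I}v_i-b)/(2d)=u^\top x_v$, where $u=(-b,\sqrt d\,1_I)/(\sqrt2\,d)$ has norm at most $1$. By \eqref{eq:parity}, each parity function of $v$ is therefore computed by a network of weight at most $\Gamma$. Any $W\in\R^N$ with $\|W\|_2=\sqrt N$ is a combination of parities whose coefficients have $\ell_1$ norm at most $\sqrt N$. We obtain a linear map $W\mapsto h_W$ that sends this sphere into $\cH$, with $h_W(x_v)=\gamma W_v$ and $\gamma=1/(\Gamma\sqrt N)$.

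Draw $W$ uniformly from the sphere and fix the sample points. The observations are at most $\nu s(d+1)^s\le N/2$ linear functionals of $W$. Let $\Pi$ be the orthogonal projection onto their common kernel. Then $W$ and $W-2\Pi W$ have the same distribution and produce the same observations. By the triangle inequality, the expected error of any learner is at least
\[
\frac\gamma N\sum_v\E|(\Pi W)_v|\ge\frac{c\gamma}N\sum_v\sqrt{\Pi_{vv}}\ge\frac{c\gamma}N\operatorname{tr}\Pi\ge\frac{c\gamma}2 .
\]
This proves the claim, and it remains to bound $\Gamma$.

\textbf{Case 1:} $\sigma(t)=\max(0,t)^m$. The finite difference
\[
\psi(z)=\frac{(3m)^m}{m!}\sum_{i=0}^m(-1)^i\binom mi\,\sigma\Big(z-\frac i{3m}\Big)
\]
equals $0$ for $z\le0$ and $1$ for $z\ge1/3$. So $\psi(z+\frac23)+2\sum_{j=1}^d(-1)^j\psi(z-j+\frac23)$ equals $(-1)^z$ at $z=0,\dots,d$, and none of its knots is an integer. By homogeneity, \eqref{eq:parity} holds with $\Gamma\le Cd^{m+1}$. This gives the second bound.

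\textbf{Case 2:} $\sigma(t)=1/(1+R^2t^2)$. With $\omega=2d/R$, we have
\[
\sigma\Big(\frac z{2d}\Big)=\frac\omega2\int_\R e^{-\omega|y|}\cos(yz)\,dy .
\]
The quadratic form of the matrix $[\sigma((j-i)/(2d))]_{i,j=0}^d$ is thus the integral of the squared modulus of a trigonometric polynomial against $\frac\omega2e^{-\omega|y|}$. Restricting to $|y|\le\pi$ and using Parseval's identity shows that its smallest eigenvalue is at least $\pi\omega e^{-\pi\omega}$. Hence \eqref{eq:parity} holds with $b_i=i$ and
\[
\Gamma\le\frac{(d+1)e^{\pi\omega}}{\pi\omega}\le R\,N^{2\pi/(R\log2)} .
\]
Since $2\pi/\log2<10$ and $N\le C\nu\log^s\nu$, the third bound follows. \qed

\end{document}
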